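# StairHash attains exact expected sizes for mergeable sub-linear sketches under fully random hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches that grow sub-linearly with the number $n$ of distinct $k$-mers offer a compromise between MinHash and FracMinHash. The recent MaxGeomHash sketch is mergeable, with expected size $b\lg(n/b)+\mathcal O(b)$ and bounded variance. Here we remove the error term and lower the variance to its asymptotic minimum. With a fully random real-valued hash function, our algorithm StairHash returns a uniform sample of expected size exactly $b\lg(n/b)+b$ for every $n\ge 2b$. For fixed $b$ its variance is $\rho(1-\rho)+o(1)\le 1/4+o(1)$, where $\rho$ is the fractional part of the mean. No integer variable with that mean has variance below $\rho(1-\rho)$. With pairwise independent hashing, both formulas hold up to $o(1)$. Under fully random hashing, a variant realizes other expected sizes exactly, including $n^\alpha$ for $0<\alpha\le1/2$.

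We also study arbitrary uniform mergeable samplers on an infinite universe whose only state is the sample. We characterize their size distributions when the sample never shrinks. Without that restriction, we show that none with the same logarithmic mean and bounded variance has better tail exponents than StairHash at bounded distance from the mean.

**Keywords:** Random sampling, sketching, mergeability, MaxGeomHash, order statistics, similarity estimation.

## Introduction

Large collections of sequences are routinely compared through small random samples of their $k$-mers. MinHash (Broder 1997) fixes the size of the sample, so its accuracy does not improve with more data. FracMinHash (Irber et al. 2022) fixes the sampling rate, so its storage grows linearly. Affirmative Sampling (Lumbroso and Martínez 2022) lies in between, but its output depends on the order of the stream.

Hera, Koslicki, and Martínez (2026) combined sub-linear growth with mergeability. Their main theorem states that the size $S$ of a MaxGeomHash (MGH) sample satisfies $\mathbb E[S]=b\lg(n/b)+\mathcal O(b)$ and $\mathbb V[S]=\Theta(1)$, where $\lg=\log_2$. Their variant $\alpha$-MGH has mean and variance $\Theta(n^\alpha)$. They refer to Font et al. (2027) for a finer analysis of the error terms, a work we know only through their account.

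These results concern one design. They leave open how precisely a mergeable sampler can control its size when $n$ is unknown.

In this work we show that, with fully random hashing, the error in the expectation can be zero, simultaneously for all $n\ge2b$. The same sampler has asymptotically minimal variance and optimal tail exponents. We call it StairHash, because it compares the sorted hash values with a descending staircase of thresholds. We extend the exact construction to a class of growth functions. We also prove that random staircases account for every size distribution of a uniform mergeable sampler that never shrinks.

## Results

We present 1) the algorithm and its size guarantees; 2) a description of the size distributions that mergeability allows; and 3) the optimality of the tails. The four theorems are proved in Methods.

### Theory of StairHash

#### A brief overview of mergeable sampling

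**Model and objective.** Items come from a countably infinite universe. A *sampler* is a random map $C$, drawn before the data, that assigns a subset $C(A)\subseteq A$ to each finite set $A$ of distinct items. It is *uniform* if, for $K\subseteq A$, the probability $\mathbb P\{C(A)=K\}$ depends only on $|A|$ and $|K|$. It is *growing* if $|C(A)|\le|C(B)|$ whenever $A\subseteq B$. We write $S$ or $S_n$ for $|C(A)|$ when $|A|=n$.

**Hashing.** Each hash value $h(z)$ is uniform on $(0,1)$. The function $h$ is *fully random* if these values are independent. We also consider *pairwise independent* values, the real-valued form of the strongly universal hashing assumed in the MGH theorem. The sorted hash values of $A$ are $U_{(1)}<\dots<U_{(n)}$.

**Parallel composition and dependability.** A sampler is *mergeable* if, for almost every realization of $C$, the sets $C(A)$ and $C(B)$ determine $C(A\cup B)$. Thus the sample is the only data-dependent state used for selection. A sampler is *dependable* if a rejected or evicted item never enters later, so that frequencies can be counted exactly.

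**Earlier ideas.** Data-dependent hash thresholds are studied in general by Dasgupta et al. (2016) and Ting (2017), whose aim is unbiased estimation from the sample. A rank-dependent cutoff is familiar from the index of Hirsch (2005), and cardinality estimation from order statistics from Giroire (2009). Our level-by-level choice of thresholds is in the spirit of the barriers of Root (1969).

Exactly known logarithmic means also occur for record counts, as in all-distances sketches (Cohen 2014), but their variance grows like $\log n$. The variance of MGH is bounded in $n$, but its constant is at least of order $b$. Indeed, its bucket loads are asymptotically independent Poisson variables, and a bucket with mean load between $b/4$ and $b/2$ contributes that much.

**At-a-glance comparison.**

| Algorithm | Expected size | Variance |
|---|---|---|
| MGH | $b\lg(n/b)+\mathcal O(b)$ | $\Theta(1)$, constant growing with $b$ |
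| StairHash | exactly $b\lg(n/b)+b$ for $n\ge2b$ | at most $1/4+o(1)$ |
| $\alpha$-MGH | $\Theta(n^\alpha)$ | $\Theta(n^\alpha)$ |
| $f$-StairHash | exactly $r^{1-\alpha}n^\alpha$ for integers $n\ge r\ge\frac{\alpha}{1-\alpha}$ | $\mathcal O(n^\alpha)$ |

Table 1: Mergeable sub-linear samplers, with fixed parameters and fully random hashing.

#### The StairHash algorithm

A *staircase* is a random sequence $1\ge T_1\ge T_2\ge\dots\ge0$, independent of $h$ and shared by all sketches. Its sampler keeps the item of hash rank $k$ if and only if $U_{(k)}\le T_k$. The kept items form an initial segment of the hash order, so for $k\le n$,

$$S\ge k\iff U_{(k)}\le T_k.\tag{1}$$

**Lemma 1.** *A staircase sampler is mergeable, dependable and growing. It is uniform if $h$ is fully random.*

*Proof.* Adding items can only raise the rank of a given item, and hence lower its threshold. This gives dependability and $C(A\cup B)\subseteq C(A)\cup C(B)$. Deleting unsampled items preserves $U_{(1)},\dots,U_{(S)}$ and cannot lower $U_{(S+1)}$, so it preserves the sample. Therefore $C(A\cup B)=C(C(A)\cup C(B))$. Adding items cannot raise any $U_{(k)}$, so the sampler is growing by (1). For fully random $h$, the hash order is a uniform permutation independent of the sorted values, which gives uniformity. ∎

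One pass suffices. Suppose the sample has $s$ items and largest hash value $H$, with $H=0$ if it is empty. An item $z$ outside the sample is processed as follows.

1. If $\max\{H,h(z)\}\le T_{s+1}$, add $z$.
2. Otherwise, if $h(z)<H$, replace the item of hash value $H$ by $z$.
3. Otherwise, discard $z$.

The main task is to choose the staircase. For an integer $b\ge1$, put $r=2b$, $\theta=b/\ln2$ and $f(x)=b\lg(x/b)+b$. Let $\Lambda$ be the image of the measure $\theta\,dy/y$ on $(0,\infty)$ under $s=1-e^{-y}$. Frullani's integral gives

$$f(x)=r+\int_0^1\big((1-s)^r-(1-s)^x\big)\,\Lambda(ds).\tag{2}$$

Write $y_+=\max\{y,0\}$. For $k\ge2$ and $0<t\le1$, define

$$g_k(t)=r+\int_0^1\big((1-s)^r-(1-s/t)_+^{k-1}\big)\,\Lambda(ds),\qquad d_k=g_{k+1}-g_k.\tag{3}$$

Set $u_r=1$. For $k>r$, let $u_k$ be the largest $t\in(0,u_{k-1}]$ with

$$g_k(t)+t^kd_k(t)=k,\tag{4}$$

and put $\varepsilon_k=u_k^kd_k(u_k)$. Define $F_k\equiv1$ for $k\le r$, and for $k>r$,

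$$F_k(u)=\begin{cases}1,&0<u\le u_k,\\ g_k(u)-k+1+\varepsilon_k,&u_k<u\le u_{k-1},\\ \varepsilon_{k-1}(u^{1-k}-1)+\varepsilon_k,&u_{k-1}<u\le1.\end{cases}\tag{5}$$

The last case is empty for $k=r+1$. StairHash draws one uniform number $\xi\in(0,1)$ and uses

$$T_k=\sup\{u:F_k(u)\ge\xi\},\qquad\sup\emptyset=0.$$

Lemma 3 shows that this is a well-defined staircase.

To see the idea, note that $g_k(U_{(k)})$ is an unbiased estimate of $f(n)$ (Lemma 2). The middle line of (5) rounds this estimate at random. The terms $\varepsilon_k$ and the last line compensate exactly for the use of different estimates at different ranks.

**Theorem 1.** *StairHash with parameter $b\ge1$ is one-pass, mergeable, dependable and growing, and it keeps every item when $n\le2b$. Let $\rho$ be the fractional part of $b\lg(n/b)$.*

*(a) If $h$ is fully random, the sampler is uniform, and for every $n\ge2b$,*

$$\mathbb E[S]=b\lg(n/b)+b,\qquad 0\le\mathbb V[S]-\rho(1-\rho)=\mathcal O(\sigma+\sigma^2),$$

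*where $\sigma^2=b/\lg(2n/b)$ and the implied constant is absolute.*

*(b) If $h$ is only pairwise independent, then for fixed $b$ and $n\to\infty$,*

$$\mathbb E[S]=b\lg(n/b)+b+o(1),\qquad\mathbb V[S]=\rho(1-\rho)+o(1).$$

Any integer variable $X$ with mean $j+\rho$, where $j$ is an integer, satisfies $\mathbb V[X]-\rho(1-\rho)=\mathbb E[(X-j)(X-j-1)]\ge0$. For fixed $b$, the variance in Theorem 1 is therefore minimal up to $o(1)$.

With fully random hashing, the $j$-th distinct item enters the sample with probability $\mathbb E[S_j]/j$. The expected number of insertions is thus $\mathcal O(b\lg^2(2n/b))$. Each costs $\mathcal O(1)$ operations on a heap holding the sample. The thresholds are tabulated once per seed.

#### The $f$-StairHash algorithm

The construction uses only a few properties of the logarithm. Call $f:(0,\infty)\to\mathbb R$ *admissible from an integer* $r\ge1$ if $f'$ is completely monotone, $f(x)\to\infty$ and $f'(x)\to0$ as $x\to\infty$, and

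$$f(r)=r,\qquad xf'(x)\le\max\{r,\,f(x)-1\}\quad(x\ge r).\tag{6}$$

Complete monotonicity means that $(-1)^jf^{(j+1)}\ge0$ for all $j\ge0$. By Bernstein's theorem (Schilling, Song, and Vondraček 2012), such a function is a Laplace transform, $f'(x)=\int e^{-xy}\mu(dy)$, of a positive measure on $[0,\infty)$. Here $\mu\{0\}=0$ because $f'\to0$. Hence (2) holds with $\Lambda$ the image of $\mu(dy)/y$ under $s=1-e^{-y}$. Formulas (3)–(5) now define $f$-StairHash.

**Theorem 2.** *Let $f$ be admissible from $r$, and let $h$ be fully random. Then $f$-StairHash is a staircase sampler, and for every $n\ge r$,*

$$\mathbb E[S]=f(n),\qquad\mathbb V[S]=\mathcal O(f(n)),$$

*with an absolute implied constant.*

For $0<\alpha<1$, the function $f(x)=r^{1-\alpha}x^\alpha$ is admissible whenever $r\ge\alpha/(1-\alpha)$. Indeed, $xf'=\alpha f$ is at most $r$ when $f\le r+1$, and at most $f-1$ otherwise. For $\alpha\le1/2$ we may take $r=1$, obtaining $\mathbb E[S]=n^\alpha$ for every $n$. A much slower example is $f(x)=1+\ln\lg(1+x)$, also with $r=1$.

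#### Similarity estimation with StairHash

The usual Jaccard estimator applies unchanged (Broder 1997; Martínez, Viola, and Wang 2023). Merge the two sketches to obtain $K=C(A\cup B)$, and put $\hat J=|K\cap C(A)\cap C(B)|/|K|$. The numerator equals $|K\cap A\cap B|$, which is hypergeometric given $S=|K|$ when $h$ is fully random. So $\hat J$ is unbiased for the Jaccard index $J$, and for $n=|A\cup B|>r$,

$$\mathbb V[\hat J]=J(1-J)\,\frac{n\,\mathbb E[1/S]-1}{n-1},\qquad 0\le\mathbb E[1/S]-\frac1{f(n)}\le\frac{\mathbb V[S]}{r f(n)^2}.$$

The last bounds follow from $S\ge r$ and the identity $1/S=1/f-(S-f)/f^2+(S-f)^2/(f^2S)$.

### Staircases realize every size distribution of a growing uniform mergeable sampler

We next consider arbitrary samplers, which need not use a hash function. Write $\mathrm{Bin}(n,t)$ for a binomial variable.

**Theorem 3.** *(a) Consider any uniform mergeable sampler. Let $1\le k\le m$, and define $t\in[0,1]$ by $\mathbb P\{S_m\ge k\}=\mathbb P\{\mathrm{Bin}(m,t)\ge k\}$. Then*

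$$\mathbb P\{S_n\ge k\}\le\mathbb P\{\mathrm{Bin}(n,t)\ge k\}\quad\text{for all }n\ge m,$$

*and the reverse inequality holds for all $n\le m$.*

*(b) A sequence of distributions for $S_0,S_1,\dots$ comes from a growing uniform mergeable sampler if and only if there is a staircase with*

$$\mathbb P\{S_n\ge k\}=\mathbb P\{\mathrm{Bin}(n,T_k)\ge k\}\quad\text{for all }n\ge0,\ k\ge1.$$

*The distribution of each $T_k$ is then unique.*

Part (a) limits how quickly a sample can pass a given size. A staircase with $T_k=t$ attains equality for every $n$. By part (b), the output of MGH or $\alpha$-MGH on each fixed input has the same distribution as that of a suitable staircase sampler. More generally, within growing samplers, any requirement on the distributions of the $S_n$ that can be met at all can be met by a staircase.

### StairHash has optimal tail exponents

Theorem 3 lets us compare StairHash with all its competitors, including those whose samples can shrink. Put

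$$\gamma(w)=w+\theta\,(2^{-w/b}-1),$$

which is positive for $w\ne0$.

**Theorem 4.** *Fix $b$, and let $f(n)=b\lg(n/b)+b$. Let $n\to\infty$ along a sequence, with integers $k=k(n)$ such that $k-f(n)\to w\in\mathbb R\setminus\{0\}$. Write $p_n=\mathbb P\{S_n>k\}$ if $w>0$, and $p_n=\mathbb P\{S_n<k\}$ if $w<0$.*

*(a) StairHash with fully random hashing has $p_n=n^{-\gamma(w)+o(1)}$.*

*(b) Every uniform mergeable sampler with $\mathbb E[S_m]=f(m)+o(1)$ and $\mathbb V[S_m]=\mathcal O(1)$ as $m\to\infty$ has $p_n\ge n^{-\gamma(w)-o(1)}$.*

## Discussion

Neither the $\mathcal O(b)$ error in the mean of MGH nor its limiting variance of order $b$ is a necessary cost of mergeability. StairHash removes the first and reduces the second to what integrality forces.

The results have limits. Exactness assumes real-valued, fully random hashing and exact thresholds. We have not analyzed finite precision or run experiments. The variance approaches its limit slowly, so for large $b$ the term $b/\lg(2n/b)$ may dominate at practical values of $n$. Theorems 3 and 4 do not cover sketches with auxiliary data-dependent state.

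Two questions remain open here. One is to characterize the size distributions of mergeable samplers that may shrink. The other is to give an explicit criterion for a function to be an exact expected size, since admissibility is only a sufficient condition.

## Methods

In the first four subsections, $f$ is any admissible function and $h$ is fully random. The function of Theorem 1 is admissible because $xf'(x)=\theta<2b$.

### Properties of the estimators $g_k$

For $j\ge1$, put

$$e_j(t)=\int_{(0,t)}s(t-s)^{j-1}\,\Lambda(ds).$$

This is nondecreasing in $t$ and nonincreasing in $j$.

**Lemma 2.** *Let $k\ge2$, $0<t\le1$ and $x=(k-1)/t$.*

1. *The function $g_k$ is continuous and nonincreasing, $g_k(1)=f(k-1)$, and $g_k(t)\ge f(x)$.*
2. *For $n\ge k$ we have $\mathbb E[g_k(U_{(k)})]=f(n)$. Also $g_{k+1}(t)=t^{-k}\int_0^tg_k(v)\,kv^{k-1}dv$.*
3. *We have $t^kd_k(t)=e_k(t)$ and $0\le d_{k+1}(t)\le d_k(t)\le xf'(x)/(k-1)$.*
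4. *The function $g_k$ is locally absolutely continuous, with $g_k'(t)=-(k-1)t^{-k}e_{k-1}(t)$ almost everywhere.*

*Proof.* Since $s=1-e^{-y}\le y$, we have $\int s(1-s)^x\Lambda(ds)\le f'(x)$ for all $x>0$. In particular $s(1-s)$ is $\Lambda$-integrable. The integrand in (3) is $\mathcal O(s(1-s))$, locally uniformly in $t\in(0,1]$, so $g_k$ is finite and continuous. Bernoulli's inequality gives $(1-s/t)_+^{k-1}\le(1-s)^x$. Comparing (2) and (3) proves item 1.

Given $U_{(k)}=t$, the smaller hash values are distributed as $k-1$ independent uniform points of $(0,t)$. Hence

$$\mathbb E[(1-s/U_{(k)})_+^{k-1}]=\mathbb P\{U_{(1)}>s\}=(1-s)^n.$$

Also $t^{-k}\int_0^t(1-s/v)_+^{k-1}kv^{k-1}dv=(1-s/t)_+^k$. These identities give item 2 by Fubini's theorem. It applies because the corresponding averages of the absolute integrand in (3) are at most $2(1-s)$, and also at most $(r+n)s$ and $(r+k/t)s$ respectively.

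Subtraction gives $d_k(t)=\int(s/t)(1-s/t)_+^{k-1}\Lambda(ds)\le f'(x)/t$, which proves item 3. For item 4, write the increments of $(1-s/t)_+^{k-1}$ as integrals of its nonnegative derivative in $t$, and apply Tonelli's theorem. ∎

### The thresholds form a staircase

**Lemma 3.** *The numbers $u_k$ exist. Each $F_k$ is continuous and nonincreasing, and $0\le F_{k+1}\le F_k\le1$. For $k>r$, we have $\varepsilon_{k+1}\le\varepsilon_k$ and*

$$F_{k+1}(u)\le\min\{1,(u_k/u)^k\}.\tag{7}$$

*Proof.* **Existence.** Let $\Psi_k(t)$ be the left side of (4). It is continuous and tends to infinity as $t\to0$. So it suffices to show that $\Psi_k(u_{k-1})\le k$. By (6), $f'(r)\le1$, and concavity gives $\Psi_{r+1}(1)=f(r+1)\le r+1$.

Suppose that $u_k$ exists for some $k>r$, and put $x=(k-1)/u_k\ge r$. Then $f(x)\le g_k(u_k)\le k$, so (6) gives $xf'(x)\le k-1$. By Lemma 2, $d_k(u_k)\le1$. At $t=u_k$ we obtain

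$$\Psi_{k+1}(t)-\Psi_k(t)=(1-t^k)d_k(t)+t^{k+1}d_{k+1}(t)\le d_k(t)\le1.$$

This completes the induction.

**Monotonicity in $u$.** For $k>r$, equation (4) gives

$$g_k(u_k)=k-\varepsilon_k,\qquad g_{k+1}(u_k)-k=\varepsilon_k(u_k^{-k}-1).\tag{8}$$

Thus the pieces of (5) agree at their endpoints, and each is nonincreasing. Using also $g_{r+1}(1)=r$, we find $F_k(1)=\varepsilon_k\ge0$ for every $k>r$.

Next, $\varepsilon_{k+1}=e_{k+1}(u_{k+1})\le e_k(u_k)=\varepsilon_k$. So for $u\ge u_k$,

$$F_{k+1}(u)\le\varepsilon_ku^{-k}=d_k(u_k)(u_k/u)^k\le(u_k/u)^k,$$

which proves (7).

**Monotonicity in $k$.** Only the case $k>r$ and $u\in[u_k,1]$ needs proof. The difference $D=F_k-F_{k+1}$ satisfies $D(u_k)\ge0$ and $D(1)=\varepsilon_k-\varepsilon_{k+1}\ge0$. By Lemma 2, almost everywhere on this interval,

$$u^{k+1}D'(u)=k\varepsilon_k-(k-1)\,u\,e_{k-1}(\min\{u,u_{k-1}\}).$$

The right side is nonincreasing. Hence $D'$ can change sign only from positive to negative, and $D$ attains its minimum at an endpoint. ∎

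It follows that $(T_k)$ is a staircase with $\mathbb P\{T_k\ge u\}=F_k(u)$. Also $T_1=\dots=T_r=1$, so every item is kept when $n\le r$. Together with Lemma 1, this proves the structural claims of Theorems 1 and 2.

### The exact expectation

Let $n>r$. For $k>r$, put $R_k(u)=g_k(\min\{u,u_k\})-k$. We claim that

$$F_{k+1}(u)+R_{k+1}(u)=u^{-k}\int_0^uR_k(v)\,kv^{k-1}dv.\tag{9}$$

For $u\le u_k$, both sides equal $g_{k+1}(u)-k$, by (5), (8) and Lemma 2. For $u\ge u_k$, the left side is $\varepsilon_k(u^{-k}-1)$. By (8), the right side is

$$u^{-k}\big[\varepsilon_k(1-u_k^k)-\varepsilon_k(u^k-u_k^k)\big]=\varepsilon_k(u^{-k}-1).$$

This proves (9).

For $k<n$, the right side of (9) is $\mathbb E[R_k(U_{(k)})\mid U_{(k+1)}=u]$. By (1),

$$\mathbb P\{S\ge k+1\}=\mathbb E[F_{k+1}(U_{(k+1)})]=\mathbb E[R_k(U_{(k)})]-\mathbb E[R_{k+1}(U_{(k+1)})].$$

Both sides of (9) vanish at $u=1$. Since $U_{(n)}$ has density $nv^{n-1}$, this says that $\mathbb E[R_n(U_{(n)})]=0$. The sum therefore telescopes:

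$$\mathbb E[(S-k)_+]=\mathbb E[R_k(U_{(k)})]\qquad(r<k\le n).\tag{10}$$

Finally, $F_{r+1}+R_{r+1}=g_{r+1}-r$ on all of $(0,1]$. Thus

$$\mathbb E[S]=r+\mathbb P\{S\ge r+1\}+\mathbb E[(S-r-1)_+]=\mathbb E[g_{r+1}(U_{(r+1)})]=f(n).$$

This proves the formulas for the mean in Theorems 1(a) and 2. ∎

### The variance

Again let $n>r$. Abbreviate $f=f(n)$, let $\rho$ be its fractional part, and put $Y_k=g_k(U_{(k)})$. For $y\ge0$ with fractional part $\{y\}$,

$$y+2\sum_{k\ge1}(y-k)_+=y^2+\{y\}(1-\{y\}).$$

Apply this to $S$ and to $f$. Since $r\le S\le n$ and $R_k\le(g_k-k)_+$, equation (10) gives

$$\mathbb V[S]-\rho(1-\rho)\le2\sum_{k=r+1}^n\delta_k,\qquad\delta_k=\mathbb E[(Y_k-k)_+]-(f-k)_+.\tag{11}$$

Here $Y_k\ge0$ and $\mathbb E[Y_k]=f$. So $\delta_k$ equals $\mathbb E[(Y_k-k)_+]$ if $k\ge f$, and $\mathbb E[(k-Y_k)_+]$ otherwise. In both cases $\delta_k\le f$. With $\tau_k=\|Y_k-f\|_4$, we also have

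$$\delta_k\le\mathbb E\big[(|Y_k-f|-|k-f|)_+\big]\le\min\{\tau_k,\ \tau_k^4/|k-f|^3\}.$$

Suppose that $\tau_k\le a/\sqrt k$ on some set of indices, and put $\tau=a\sqrt{2/f}$. For $k\ge f/2$, use the first bound when $|k-f|\le\max\{1,\tau\}$ and the second otherwise. These terms total $\mathcal O(\tau+\tau^2)$. For $r<k<f/2$, each term is at most $8a^4/(k^2f^3)$. The contribution of these indices to (11) is therefore

$$\mathcal O\Big(\frac a{\sqrt f}+\frac{a^2}f+\frac{a^4}{rf^3}\Big).\tag{12}$$

It remains to bound $\tau_k$. By the representation of Rényi (1953), $-\ln U_{(k)}$ is distributed as $\sum_{j=k}^nE_j/j$, with independent standard exponential variables $E_j$. Let $Z_k=-\ln U_{(k)}+\mathbb E[\ln U_{(k)}]$. Since $-\ln(1-y)-y\le y^2$ for $|y|\le1/2$,

$$\mathbb E[e^{\lambda Z_k}]\le e^{\lambda^2/(k-1)}\qquad(|\lambda|\le k/2).$$

Taking $\lambda=\pm\sqrt k/2$ gives $\|Z_k\|_8=\mathcal O(k^{-1/2})$. For $k\ge32$, taking $\lambda=\pm16$ gives $\|e^{2|Z_k|}\|_8=\mathcal O(1)$.

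Let $y_k$ be the value of $Y_k$ when $Z_k=0$, so that $\tau_k\le2\|Y_k-y_k\|_4$. For $k\ge3$, Lemma 2 gives

$$0\le-t\,g_k'(t)=(k-1)d_{k-1}(t)\le2xf'(x),\qquad x=(k-2)/t.\tag{13}$$

**Theorem 1(a).** Here $xf'(x)=\theta$, so $|Y_k-y_k|\le2\theta|Z_k|$ for all $k>r$. We may take $a=\mathcal O(b)$. Since $\sigma^2=b^2/f$ and $r=2b\le f$, the bound (12) is $\mathcal O(\sigma+\sigma^2)$. The lower bound on the variance was noted after the theorem. ∎

**Theorem 2.** Let $k\ge\max\{32,r+2\}$. In (13) we then have $x\ge r$, so $xf'(x)\le f(x)\le g_k(t)$. It follows that $|\ln(Y_k/y_k)|\le2|Z_k|$. Jensen's inequality gives $f\ge y_ke^{-2\mathbb E|Z_k|}$, so $y_k=\mathcal O(f)$.

Now $|Y_k-y_k|\le2y_k|Z_k|e^{2|Z_k|}$, and the Cauchy–Schwarz inequality allows $a=\mathcal O(f)$. Then (12) is $\mathcal O(f)$. The remaining indices number at most 32, and each has $\delta_k\le f$. ∎

### Pairwise independent hashing

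Fix $b$, and let $f(x)=b\lg(x/b)+b$. We first locate the thresholds. Using $s\le y$ and substituting $v=ky/t$ gives

$$-\theta\ln\frac k{k-1}\le g_k(t)-f(k/t)\le\theta\int_0^\infty\big(e^{-v}-(1-v/k)_+^{k-1}\big)\frac{dv}v,$$

where the lower bound comes from Lemma 2. The integrand is bounded in absolute value by $1$ on $(0,1]$ and by $e^{-v/2}$ beyond. Both bounds thus tend to zero. Consequently

$$\frac{nt}k=2^{(f(n)-g_k(t)+o(1))/b},\qquad\frac{nu_k}k=2^{(f(n)-k+o(1))/b}.\tag{14}$$

The second formula uses $\varepsilon_k\le\theta/(k-1)$. The error terms are bounded for $k>r$ and vanish as $k\to\infty$, uniformly in $n$ and $t$.

*Proof of Theorem 1(b).* Let $N(t)$ count the hash values that are at most $t$. It has mean $nt$ and variance at most $nt$. Moreover, $S\ge k$ exactly when $N(T_k)\ge k$.

We have $T_k\ge u_k$, and (7) gives $\mathbb E[T_{k+1}]\le2u_k$. For $k>r$, the inequalities of Markov and Chebyshev yield

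$$\mathbb P\{S>k\}\le\frac{2nu_k}k,\qquad\mathbb P\{S<k\}\le\frac4{nu_k}\quad\text{if }nu_k\ge2k.$$

By (14) and $S\ge r$, the variable $S-f(n)$ has exponential tails, uniformly in $n$.

Put $L=\lfloor f(n)+1-\xi\rfloor$, which has mean $f(n)$ and variance $\rho(1-\rho)$. Fix $\eta>0$. Condition on a value $\xi>\eta$ for which $f(n)-\xi$ is farther than $\eta$ from every integer. This excludes probability at most $3\eta$.

For $k\in\{L,L+1\}$ and large $n$,

$$F_k(u_{k-1})\le d_{k-1}(u_{k-1})\le\theta/(k-2)<\xi.$$

So $T_k$ lies in the middle range of (5), and $g_k(T_k)=k-1+\xi-\varepsilon_k$. By (14), for large $n$,

$$nT_L/L\ge2^{\eta/(2b)},\qquad nT_{L+1}/(L+1)\le2^{-\eta/(2b)}.$$

Chebyshev's inequality gives $S=L$ with probability $1-o(1)$, uniformly over these values of $\xi$. Since $\eta$ is arbitrary, $S-L\to0$ in probability. The uniform tail bounds give convergence in mean square, which proves both formulas. ∎

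### The structure of mergeable samplers

The next lemma identifies mergeability with path independence (Plott 1973). Its first two consequences are classical in choice theory (Aizerman and Malishevski 1981).

**Lemma 4.** *A mergeable map satisfies $C(A\cup B)=C(C(A)\cup B)$. Moreover:*

1. *If $A\subseteq W$, then $C(W)\cap A\subseteq C(A)$.*
2. *If $C(W)\subseteq A\subseteq W$, then $C(A)=C(W)$.*
3. *For $K\subseteq A$, we have $C(A)=K$ if and only if $C(K)=K$ and $C(K\cup\{z\})=K$ for every $z\in A\setminus K$.*

*Proof.* We show $C(C(A))=C(A)$ by induction on $|A|$. Let $K=C(A)$, and assume $K\ne A$. By induction, $K'=C(K)$ satisfies $C(K')=C(K)$. Mergeability gives $K=C(K'\cup(A\setminus K))$. Hence $K\subseteq K'$, and so $K'=K$.

Thus $A$ and $C(A)$ have the same sample, and mergeability gives the stated identity. Item 1 follows from $C(W)=C(C(A)\cup(W\setminus A))$. Item 2 follows from $C(A)=C(C(W)\cup A)=C(W\cup A)$. In item 3, necessity follows from item 2, and sufficiency by adding the items one at a time. ∎

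*Proof of Theorem 3(a).* Fix $C$ and an ordered set $X$ of $M$ items. We find $C(A)$ for an unknown $A\subseteq X$ by membership queries, in the manner of deferred acceptance (Gale and Shapley 1962).

Start with $W=X$. While $C(W)$ contains an unqueried item, query the first such item, and delete it from $W$ if it is not in $A$. Throughout, $A\subseteq W$. By item 1 of Lemma 4, every item answered "yes" stays in $C(W)$. When the search stops, $C(W)$ is exactly the set of these items, and $C(A)=C(W)$ by item 2.

After the stop, query the remaining items in order. The map from $A$ to its string of $M$ answers is a bijection, and the number of "yes" answers is $|A|$. For a uniformly random $n$-subset $A$, their positions therefore form a uniformly random $n$-subset of $\{1,\dots,M\}$.

Now $|C(A)|\ge k$ exactly when the $k$-th "yes" occurs before the stop. Given that it occurs at position $j$, this event depends only on the first $j-1$ answers, whose conditional distribution does not depend on $n$. Averaging over $C$, we obtain numbers $\phi_M(j)\in[0,1]$, independent of $n$, such that

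$$\mathbb P\{S_n\ge k\}=\sum_j\phi_M(j)\binom{j-1}{k-1}\binom{M-j}{n-k}\Big/\binom Mn.$$

Let $M\to\infty$. With $j=\lceil Mu\rceil$, the weights multiplied by $M$ converge uniformly to the density

$$\beta_{k,n}(u)=k\binom nk u^{k-1}(1-u)^{n-k}.$$

A subsequence of the functions $\phi_M(\lceil Mu\rceil)$ converges weakly in $L^2[0,1]$ to some $\phi$ with $0\le\phi\le1$. Hence $\mathbb P\{S_n\ge k\}=\int\phi\,\beta_{k,n}$ for all $n\ge k$.

We finish with the Neyman–Pearson argument. Put $\psi=\mathbf 1_{[0,t]}-\phi$. Since $\int_0^t\beta_{k,n}=\mathbb P\{\mathrm{Bin}(n,t)\ge k\}$, the choice of $t$ says that $\int\psi\,\beta_{k,m}=0$. If $t\in\{0,1\}$, then $\psi=0$ almost everywhere and we are done. Otherwise let $Q=\beta_{k,n}/\beta_{k,m}$, which is proportional to $(1-u)^{n-m}$. Then

$$\int\psi\,\beta_{k,n}=\int\psi(u)\,\big(Q(u)-Q(t)\big)\,\beta_{k,m}(u)\,du.$$

The integrand is nonnegative for $n\ge m$ and nonpositive for $k\le n\le m$. For $n<k$, both probabilities vanish. ∎

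The next proof represents size probabilities as moments of the chance that a new item changes the sample. This device comes from the theory of compression (Campi and Garatti 2018, 2023). A Poisson counterpart appears in Last and Molchanov (2022).

*Proof of Theorem 3(b).* Sufficiency follows from Lemma 1 and (1). For necessity, fix $k\ge0$ and let $K$ be a uniformly random $k$-subset of $X$. Let $q$ be the fraction of $z\in X\setminus K$ with $C(K\cup\{z\})\ne K$. Let $q^+\le q$ be the fraction with $C(K\cup\{z\})=K\cup\{z\}$. Consider the measures

$$I\mapsto\mathbb P\{C(K)=K,\ q\in I\},\qquad I\mapsto\mathbb E\big[q^+\mathbf 1\{C(K)=K,\ q\in I\}\big]$$

on $[0,1]$. Along a subsequence $M\to\infty$, they converge weakly to measures $\mu_k$ and $\nu_k$ with $\nu_k(du)\le u\,\mu_k(du)$.

By Lemma 4, one new item raises the size by at most one. By assumption it never lowers the size. Sampling a fixed number of items with and without replacement agree as $M\to\infty$. Hence item 3 of Lemma 4 gives, for $n\ge k$,

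$$\mathbb P\{S_n=k\}=\binom nk\int(1-u)^{n-k}\mu_k(du),\tag{15}$$

$$\mathbb P\{S_{n+1}\ge k+1\}-\mathbb P\{S_n\ge k+1\}=\binom nk\int(1-u)^{n-k}\nu_k(du).\tag{16}$$

Since $\nu_k\{0\}=0$, we may write $\nu_k(du)=u^{k+1}\pi_{k+1}(du)$ with $\pi_{k+1}$ a measure on $(0,1]$. Summing the negative binomial probabilities in (16) gives

$$\mathbb P\{S_n\ge k+1\}=\int\mathbb P\{\mathrm{Bin}(n,u)\ge k+1\}\,\pi_{k+1}(du).\tag{17}$$

Letting $n\to\infty$ shows that $\pi_{k+1}$ has mass at most one. Place the remaining mass at $0$.

We must still show that these distributions are ordered. For $k\ge1$, put $G_k(u)=\pi_k([u,1])$. By (17), $\mathbb P\{S_n\ge k\}=\int G_k\,\beta_{k,n}$, and

$$\mathbb P\{S_n=k\}=\int(G_k-G_{k+1})\,\beta_{k,n}+\binom nk\int u^k(1-u)^{n-k}\pi_{k+1}(du).$$

Compare this with (15) for all $n\ge k$. Finite signed measures on $[0,1]$ are determined by their moments, so

$$ku^{k-1}\big(G_k(u)-G_{k+1}(u)\big)\,du=\mu_k(du)-u^k\pi_{k+1}(du).$$

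The right side is nonnegative because $\nu_k\le u\mu_k$. By left continuity, $G_k\ge G_{k+1}$ on $(0,1]$. Thus $T_k=\sup\{u:G_k(u)\ge\xi\}$ is a staircase with marginal distributions $\pi_k$. Finally, the integrals $\int G_k\,\beta_{k,n}$ for $n\ge k$ determine $G_k$, again by moments. This gives uniqueness. ∎

### The tail exponents

We use a standard binomial estimate. Suppose that $k\sim\theta\ln n$ and $nt/k\to y=2^{-w/b}$. Then $\mathbb P\{\mathrm{Bin}(n,t)\ge k\}$ for $w>0$, and $\mathbb P\{\mathrm{Bin}(n,t)<k\}$ for $w<0$, equal

$$\exp\big(-k(y-1-\ln y)+o(k)\big)=n^{-\gamma(w)+o(1)}.\tag{18}$$

The upper bound is Chernoff's. The lower bound follows from Stirling's formula applied to the term at $k$ or $k-1$.

*Proof of Theorem 4(b).* Fix $\eta>0$, and first let $w>0$. Take the least integer $m$ with $f(m)\ge k+\eta$. Then $m/n\to2^{(w+\eta)/b}>1$. We have $\mathbb E[(S_m-k)_+]\ge\eta-o(1)$ and $\mathbb E[(S_m-k)^2]=\mathcal O(1)$. By the Cauchy–Schwarz inequality, $\mathbb P\{S_m>k\}$ stays bounded away from zero.

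Choose $t$ with $\mathbb P\{\mathrm{Bin}(m,t)>k\}=\mathbb P\{S_m>k\}$. Chebyshev's inequality forces $mt\ge(1-o(1))k$. Theorem 3(a), applied at level $k+1$, and (18) give

$$p_n\ge\mathbb P\{\mathrm{Bin}(n,\min\{t,k/m\})>k\}=n^{-\gamma(w+\eta)+o(1)}.$$

For $w<0$, take the least $m$ with $f(m)\ge k-\eta$, so that $m<n$ for large $n$. The same argument bounds $\mathbb P\{S_m<k\}$ away from zero. The value of $t$ that matches this probability satisfies $mt\le(1+o(1))k$. Hence

$$p_n\ge\mathbb P\{\mathrm{Bin}(n,\max\{t,k/m\})<k\}=n^{-\gamma(w-\eta)+o(1)}.$$

Let $\eta\to0$ in both cases. ∎

*Proof of Theorem 4(a).* Since $T_k\ge u_k$, we have $\mathbb P\{S<k\}\le\mathbb P\{\mathrm{Bin}(n,u_k)<k\}$. By (7),

$$\mathbb P\{S>k\}\le\mathbb E\big[\min\{1,(u_k/U_{(k+1)})^k\}\big]=\mathbb P\{U_{(k)}\le u_k\}=\mathbb P\{\mathrm{Bin}(n,u_k)\ge k\}.$$

By (14), $nu_k/k\to2^{-w/b}$. So (18) gives $p_n\le n^{-\gamma(w)+o(1)}$. The matching lower bound follows from part (b) and Theorem 1(a). ∎
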